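# Loops in Context-Sensitive Probabilistic Knowledge Bases: The Critical Length for Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that construct Bayesian networks from knowledge bases require that no variable influence itself, because conditional probabilities placed around a loop can contradict one another. We determine how long the loops must be to exclude such contradictions. Suppose that $n$ variables have at most $d$ parents each and that all table entries are at least $\delta$. We prove that the tables hold exactly in some joint distribution if no loop is shorter than a constant times $(2/\delta)^{d+1}\log n\log\log n$, however strong the influences are. We also construct contradictory knowledge bases in which every loop is long. For fixed $\delta$, the two results show that the critical length is $2^{\Theta(d)}\log n$ for all $d$ from order $\log\log\log n$ to order $\log n$. When the influences on each variable sum to less than one, a length independent of $n$ suffices. In that case we give a backward chaining procedure for approximate queries on two-valued variables.

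## 1 Introduction

Many systems regulate themselves, and a description of such a system by local conditional probabilities contains feedback. In a Bayesian network, local probabilities can be chosen freely and a joint distribution always exists. This guarantee fails once the network has a directed loop.

Ngo, Haddawy and Helwig [14] represent classes of temporal networks by knowledge bases whose sentences are selected by context. Their semantics is declarative: a distribution must make each relevant sentence true and must respect certain independencies. This semantics is meaningful in the presence of loops. But they regard loops as problematic, and they exclude them in their definition of consistency. They also observe that global consistency is hard for the author of a knowledge base to guarantee.

Later work has usually kept this exclusion, or has given up reading the numbers as conditional probabilities. Under the literal reading, a cyclic specification may have no models, one model, or infinitely many [2]. Which case holds can be decided by a linear program with one unknown per possible world. To our knowledge, no general condition has been available that guarantees a model in advance.

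Our objective is to provide such a condition and to find out how far it can be weakened. We show that positive tables cannot contradict one another if all loops are long. Let $\ell_\delta(n,d)$ be the largest $g$ for which some contradictory specification has no loop shorter than $g$, among those with at most $n$ variables, at most $d$ parents per variable, and all probabilities at least $\delta$. Our main result is that for fixed $\delta<1/2$ and large $n$,

$$\ell_\delta(n,d)=2^{\Theta(d)}\log n \qquad\text{when}\qquad C\log\log\log n\le d\le c\log n ,$$

where $C$ and $c$ are constants depending on $\delta$. For smaller $d$ our bounds do not meet. Logarithms are to base 2.

We begin with a small physiological example, and then recall the language. Next we prove two existence theorems, one for arbitrary influences and one for weak influences. We then construct contradictory knowledge bases with long loops and derive the critical length. We close with a query answering procedure, applications, and related work.

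## 2 The Heart Rate Domain

A high heart rate tends to raise blood pressure. High pressure tends to raise vagal tone, and high vagal tone tends to lower the heart rate. Atropine blocks the last effect. If all three effects are fast compared with one time step, we might write

$$
\begin{aligned}
&P(pressure(t,hi)\mid rate(t,hi))=.9\\
&P(tone(t,hi)\mid pressure(t,hi))=.9\\
&P(rate(t,lo)\mid tone(t,hi))=.9 &&\leftarrow \neg ATRO(t)\\
&P(rate(t,hi))=.9 &&\leftarrow ATRO(t).
\end{aligned}
$$

We add the first three sentences again with $hi$ and $lo$ exchanged, and all the complementary sentences.

When atropine is given, the relevant sentences form an ordinary network. Otherwise they are contradictory. At least one of the three tendencies fails in every possible world, yet each is said to fail with probability $.1$.

With ten links in the loop, one of them reversing, the contradiction disappears. We can let one link fail, chosen uniformly at random, and choose the value that follows it by a fair coin. The difficulty in general is that loops overlap, and that each probability must be exactly right for every combination of parent values.

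## 3 The Representation Language

A knowledge base in the sense of [14] contains sentences

$$(P(A_0\mid A_1,\dots,A_k)=p)\leftarrow L_1,\dots,L_m .$$

The $A_i$ assign values to random variables and the $L_j$ are deterministic context literals. Given a context and a time window, the relevant ground sentences are selected. Those with the same consequent are merged by a combining rule such as noisy-OR. The result is called the *combined relevant probabilistic base*.

We assume that this base is finite, completely quantified and normalized, but we allow loops. It is then an object of the following kind.

**Definition 1** *A network is a finite set $V$ of variables, each with a finite set of at least two values. Each $v\in V$ has a set of parents $pa(v)\subseteq V\setminus\{v\}$ and a table $\theta_v$. For each assignment $u$ to $pa(v)$, the row $\theta_v(\cdot\mid u)$ is a distribution on the values of $v$. The network is $(d,\delta)$-bounded if each variable has at most $d$ parents and each table entry is at least $\delta$.*

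Throughout, $d\ge1$ and $0<\delta\le1/2$. Arcs lead from parents to children. A *loop* is a directed cycle, and its length is its number of arcs. A *world* is an assignment to all of $V$.

Every network arises from a knowledge base with one ground sentence per table entry. To make a variable on a loop relevant, we can give it antecedent-free sentences that the combining rule then ignores.

## 4 Declarative Semantics

Let $nd(v)$ be the set of variables other than $v$ that cannot be reached from $v$.

**Definition 2** *A distribution $P$ on worlds satisfies the tables if, for all $v,a,u$,*

$$P(X_v=a,\ X_{pa(v)}=u)=\theta_v(a\mid u)\,P(X_{pa(v)}=u).$$

*It is an induced distribution if, in addition, each $X_v$ is independent of $X_{nd(v)}$ given $X_{pa(v)}$. A network is consistent if it has an induced distribution.*

This is the semantics of [14], with independence required of all the non-descendants jointly. Our examples of inconsistency will not use independence at all.

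### 4.1 Components

Independence can be dealt with one strongly connected component at a time. Let $S$ be a component, and let $z$ assign values to the parents of $S$ that lie outside $S$. Substituting $z$ into the tables gives a *restricted network* on $S$. Restriction preserves $(d,\delta)$-boundedness and creates no loops.

**Proposition 1** *Suppose that for each $S$ and $z$ a distribution $P_{S,z}$ satisfies the tables of the restricted network. Then drawing the components in topological order, each from its $P_{S,z}$, gives an induced distribution.*

*Proof.* The construction is an acyclic Bayesian network whose nodes are the components. For $v\in S$, the set $nd(v)$ is the union of the other components that cannot be reached from $S$, and it contains the outside parents of $S$. Given $X_{nd(v)}$, the law of $X_S$ is therefore $P_{S,z}$. Under that law, $X_v$ follows its table given its parents in $S$. Hence $P(X_v=a\mid X_{pa(v)},X_{nd(v)})=\theta_v(a\mid X_{pa(v)})$. ∎

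### 4.2 Bets

The contradiction in Section 2 can be read as a sure win: bet on the failure of each link at the stated odds. We use the converse, that consistency follows from the absence of sure wins.

**Definition 3** *A bet $\beta$ is a family of real numbers $\beta_v(a,u)$ such that $\sum_a\theta_v(a\mid u)\beta_v(a,u)=0$ for all $v$ and $u$. Its payoff in the world $x$ is $\beta(x)=\sum_v\beta_v(x_v,x_{pa(v)})$. Its stake at $v$ is $w_v=\max_{a,u}|\beta_v(a,u)|$.*

Bets form a finite-dimensional vector space. A distribution satisfies the tables if it gives every bet expected payoff zero. To see this, take the bet whose only nonzero term is $\mathbf 1[x_{pa(v)}=u]\,(\mathbf 1[x_v=a]-\theta_v(a\mid u))$.

**Proposition 2** *Let $\mathcal M$ be a finite set of distributions on worlds. Suppose that every nonzero bet has negative expected payoff under some member of $\mathcal M$. Then (1) some mixture of members of $\mathcal M$ satisfies the tables; and (2) for some bet $\beta$, the distribution proportional to $e^{\beta(x)}$ satisfies the tables.*

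*Proof.* (1) Expected payoff under a member of $\mathcal M$ is a linear functional on bets. If zero were outside the convex hull of these functionals, a separating hyperplane would give a bet with positive expected payoff under every member.

(2) Applying the hypothesis to $-\beta$ shows that $\max_x\beta(x)>0$ for every nonzero $\beta$. This maximum is continuous and positively homogeneous in $\beta$. Hence $Z(\beta)=\sum_xe^{\beta(x)}$ tends to infinity with $\beta$, and it has a minimizer. There the derivative in each direction $\beta'$ vanishes, so $\sum_xe^{\beta(x)}\beta'(x)=0$. ∎

The members of $\mathcal M$ need not satisfy the tables. This lets us alter the tables slightly to the bettor's disadvantage. An *$\eta$-tilt* of a network either leaves each table unchanged or moves probability $\eta$ from one value to another in one of its rows. There are finitely many $\eta$-tilts.

**Proposition 3** *Given a $(d,\delta)$-bounded network, a bet $\beta$ and $0<\eta\le\delta/2$, there are an $\eta$-tilt $\theta'$ and parent assignments $u_v$ such that*

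$$\sum_a\theta'_v(a\mid u)\,\beta_v(a,u)\ \le\ -\eta\,w_v\,\mathbf 1[u=u_v]\qquad\text{for all } v,u .$$

*All entries of $\theta'$ are at least $\delta/2$.*

*Proof.* If $w_v=0$, leave the table unchanged. Otherwise let $u_v$ be a row in which $|\beta_v|$ attains $w_v$. The numbers $\beta_v(\cdot,u_v)$ have weighted mean zero, so the largest exceeds the smallest by at least $w_v$. Move probability $\eta$ from the value with the largest number to the value with the smallest. ∎

### 4.3 Long Loops

We need a result on cutting loops, proved by Seymour [17] for unit weights and by Even, Naor, Schieber and Sudan [8] for general weights.

**Proposition 4** [8, 17] *There is an absolute constant $C_0$ with the following property. Let a directed graph have at most $n$ vertices, where $n\ge4$, and weights $w_v\ge0$. Let the numbers $y_v\ge0$ sum to at least 1 on every directed cycle. Then some vertex set $F$ meets every directed cycle and satisfies*

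$$\sum_{v\in F}w_v\le C_0\log n\,\log\log n\,\sum_vw_vy_v .$$

**Theorem 1** *Let a network be $(d,\delta)$-bounded, with at most $n$ variables in each strongly connected component, where $n\ge4$. If no loop is shorter than*

$$g=4C_0\,(2/\delta)^{d+1}\log n\,\log\log n,$$

*then the network has a strictly positive induced distribution.*

*Proof.* By Proposition 1 it suffices to find a strictly positive distribution satisfying the tables of each restricted network. Fix one such network.

Choose a $(\delta/2)$-tilt and a set $F$ meeting every loop. Delete the arcs into $F$ and make the variables of $F$ uniform. This gives an acyclic Bayesian network. Let $\mathcal M$ be the finite set of distributions obtained in this way. Each of these networks has all its entries at least $\delta/2$. Sampling in topological order shows that it gives probability at least $(\delta/2)^d$ to any assignment to at most $d$ variables.

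Let $\beta$ be a nonzero bet, and put $W=\sum_vw_v$ and $\gamma=(\delta/2)^{d+1}$. Use the tilt from Proposition 3 with $\eta=\delta/2$. Use the set $F$ from Proposition 4, with the stakes as weights and $y_v=1/g$. Then $\sum_{v\in F}w_v\le\gamma W/4$.

A variable outside $F$ follows its tilted table, so it contributes at most $-\gamma w_v$ to the expected payoff. A variable in $F$ contributes at most $w_v$. The expected payoff is thus at most

$$-\gamma W+2\sum_{v\in F}w_v\ \le\ -\gamma W/2\ <\ 0 .$$

Proposition 2(2) completes the proof. ∎

The two parts of Proposition 2 give two readings of a component with long loops. By the first, a hidden random context selects one of finitely many acyclic networks. By the second, the component is an undirected log-linear model with one factor for each variable and its parents. The latter is the distribution of maximum entropy subject to the tables, so it is a canonical choice. For an acyclic network, both readings give the usual distribution.

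### 4.4 Weak Influences

The dependence on $n$ disappears under a condition of Dobrushin's type [6].

**Definition 4** *The influence $c_{vy}$ of a parent $y$ on $v$ is the largest total variation distance between two rows of $\theta_v$ whose parent assignments differ only at $y$. The total influence of a network is $\max_v\sum_{y\in pa(v)}c_{vy}$.*

**Theorem 2** *Let a network be $(d,\delta)$-bounded, with total influence at most $\alpha$ and no loop shorter than the integer $g\ge2$. Suppose that some $\eta\in(0,\delta/2]$ satisfies*

$$2(\alpha+d\eta)^{g-1}<\eta\,(\delta/2)^d .\tag{1}$$

*Then the network has a strictly positive induced distribution.*

*Proof.* Restriction does not increase influences, so we may again fix a restricted network. Let $\theta'$ be an $\eta$-tilt of it. Each influence grows by at most $\eta$, so the total influence of $\theta'$ is at most $\alpha'=\alpha+d\eta$.

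Give each variable $v$ an independent source of randomness $\xi_v$. It converts a sequence of rows $p_1,p_2,\dots$ of $\theta'_v$, presented one at a time, into values $Y_1,Y_2,\dots$ as follows.

- For each value $a$, with probability $\delta/2$ the variable is *frozen at $a$*, and all $Y_s$ equal $a$.
- In the remaining case, subtract $\delta/2$ from every entry of every row and renormalize. Draw $Y_1$ from the first modified row. Draw $Y_{s+1}$ given $Y_s$ from a maximal coupling of the two consecutive modified rows.

For any fixed sequence of rows, $Y_s$ has law $p_s$. Also, $\Pr(Y_{s+1}\ne Y_s)$ is the total variation distance between $p_{s+1}$ and $p_s$.

Start from a fixed world $X^0$. For $s=1,\dots,g$, obtain $X^s_v$ by presenting to $v$ the row $\theta'_v(\cdot\mid X^{s-1}_{pa(v)})$. Let $\mathcal M$ consist of the laws of $X^{g-1}$, one for each tilt.

The value $X^s_y$ depends only on the sources of variables that reach $y$ in at most $s-1$ arcs. No loop is shorter than $g$, so $X^0_{pa(v)},\dots,X^{g-1}_{pa(v)}$ do not depend on $\xi_v$. Once we condition on all the other sources, the rows presented to $v$ are therefore fixed. This has two consequences.

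First, $X^g_v$ follows the table $\theta'_v$ given $X^{g-1}_{pa(v)}$.

Second, put $D_s=\max_v\Pr(X^{s+1}_v\ne X^s_v)$. Changing the parents one at a time bounds the distance between two rows by the sum of the influences of the changed parents. Hence $D_s\le\alpha'D_{s-1}$ for $1\le s\le g-1$, and

$$\Pr(X^g_v\ne X^{g-1}_v)\le(\alpha+d\eta)^{g-1}.\tag{2}$$

Now let $\beta$ be a nonzero bet, and use the tilt from Proposition 3. With probability at least $(\delta/2)^d$, the parents of $v$ are frozen at $u_v$. So

$$E\,\beta_v(X^g_v,X^{g-1}_{pa(v)})\le-\eta\,(\delta/2)^d\,w_v .$$

By (2), replacing $X^g_v$ with $X^{g-1}_v$ adds at most $2w_v(\alpha+d\eta)^{g-1}$. Summing over $v$ and using (1), we find that the expected payoff in the world $X^{g-1}$ is negative. Proposition 2(2) applies. ∎

**Example 1** *For any $\alpha<1$, take $\eta=\min\{\delta/2,\,(1-\alpha)/2d\}$. Then $\alpha+d\eta\le(1+\alpha)/2$, and (1) holds whenever*

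$$g>1+\frac{2}{1-\alpha}\,\ln\frac{2(2/\delta)^d}{\eta}.$$

*This bound depends neither on the number of variables nor on how many children a variable has.*

**Example 2** *If $\alpha=(\delta/2)^d/9d$, then (1) holds with $g=3$ and $\eta=\alpha/d$. So sufficiently weak influences make all loops of length at least three harmless. Length two must be excluded. One positive table can assert that two variables are independent while the other asserts an arbitrarily weak dependence.*

## 5 Contradictions with Long Loops

A single loop can be broken at any one of its links. A contradiction with long loops therefore needs many more independent constraints than disjoint loops can supply. We obtain them from linear equations over the two-element field $\mathbb F_2$.

### 5.1 Doubling the Loops

A *circuit of width $m$* has $m$ inputs and an acyclic set of gates. Each gate copies one node or adds two nodes over $\mathbb F_2$, where a node is an input or an earlier gate. Some $m$ distinct gates are the outputs. The circuit computes an $m\times m$ matrix $A$.

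Write $i\Rightarrow j$ if the circuit has a path from input $i$ to output $j$. The *return length* of the circuit is the least positive length of a closed walk of the relation $\Rightarrow$.

**Proposition 5** *For each $R\ge0$ there is a circuit of width $m=2^{2^R-1}$, with $(1+3R/2)\,m$ gates and return length at least $2^R$, whose matrix satisfies $\dim\ker(I+A)\ge m/(R+1)$.*

*Proof.* For $R=0$, take a single copy gate. Suppose we have a circuit of width $m$ with $s$ gates and return length at least $g$, and let $\dim\ker(I+A)=\rho m$. We build a circuit of width $m'=2m^2$. Its inputs are two $m\times m$ matrices $x,y$, and its outputs are the matrices $x',y'$ defined by

$$p=Ax,\qquad z=x+p,\qquad q=zA^{\mathsf T},\qquad y'=p+q,\qquad x'=y .$$

We compute $p$ with one copy of the old circuit per column, and $q$ with one copy per row.

The new circuit has $2ms+3m^2$ gates. So the number of gates per input increases by $3/2$. The equation $2m'=(2m)^2$ gives the stated width.

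We have $x+y'=z+q=(I+A)\,x\,(I+A)^{\mathsf T}$. Thus $(x,y)$ is a fixed point exactly when $y=x$ and $(I+A)x(I+A)^{\mathsf T}=0$. This last map has rank $(1-\rho)^2m^2$. The fixed points therefore have dimension $\rho'm'$, where

$$\rho'=\frac{1-(1-\rho)^2}{2}=\rho-\frac{\rho^2}{2},\qquad\text{so}\qquad \frac1{\rho'}=\frac1\rho+\frac1{2-\rho}\le\frac1\rho+1 .$$

It remains to bound the return length. A path from $y_{ij}$ can end only at $x'_{ij}$. A path from $x_{ij}$ ends at some $y'_{i'j'}$, and it passes through at least one copy of the old circuit. Each of the two indices either stays fixed or makes one step of the old relation $\Rightarrow$, and at least one of them makes a step.

A closed walk of the new relation alternates between the $x$ and $y$ positions, so its length is some even number $2k$. During it, one index makes a closed walk of the old relation, of length between $1$ and $k$. Hence $k\ge g$, and the new return length is at least $2g$. ∎

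Next we feed the outputs back into the inputs and choose constant terms.

**Proposition 6** *For each $R\ge1$ there is a system of $s\le(R+1)2^{2^R}$ equations over $\mathbb F_2$,*

$$x_v=b_v+\sum_{y\in pa(v)}x_y\qquad(v=1,\dots,s),$$

*with $|pa(v)|\le2$ and no loop shorter than $2^R$, such that every assignment violates more than $\varepsilon_Rs$ of the equations, where $\varepsilon_R=1/(10(R+1)^4)$.*

*Proof.* In the circuit of Proposition 5, identify each input with the corresponding output. We have one variable for each of the $s$ gates. A loop splits into paths from inputs to outputs, so its length is at least the return length.

Define the linear map $M$ by $(Mx)_v=x_v+\sum_{y\in pa(v)}x_y$. Each fixed point of $A$ determines an element of $\ker M$. So the image of $M$ has at most $2^{(1-\kappa)s}$ elements, where

$$\kappa=\frac1{(R+1)(1+3R/2)}\ge\frac{2}{3(R+1)^2}.$$

A Hamming ball of radius $\varepsilon_Rs$ has at most $2^{h(\varepsilon_R)s}$ elements, where $h$ is the binary entropy. Since $h(\varepsilon_R)\le2\sqrt{\varepsilon_R}<\kappa$, some vector $b$ is at distance more than $\varepsilon_Rs$ from the image of $M$. The equations violated by $x$ are the nonzero coordinates of $Mx+b$. ∎

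### 5.2 The Critical Length

We now express these equations by tables with any prescribed amount of noise.

**Theorem 3** *Fix $0<\delta<1/2$ and let $\lambda=2\sqrt{\delta(1-\delta)}<1$. Let $R,L,k$ be positive integers, with $k$ odd and*

$$10(R+1)^4L\,\lambda^k\le1 .$$

*There is a network with at most $kL(R+1)2^{2^R}$ two-valued variables, fewer than $3k$ parents per variable, all entries equal to $\delta$ or $1-\delta$, and no loop shorter than $L2^R$, whose tables no distribution satisfies.*

*Proof.* Start with the system of Proposition 6, and replace each variable by a chain of $L$ variables. The first member of a chain has the original equation, applied to the last members of its parents' chains. Each later member copies its predecessor. No loop is now shorter than $L2^R$.

If all the equations of a chain hold, then the last members satisfy the corresponding original equation. So every assignment violates more than a fraction $\varepsilon_R/L$ of the $sL$ new equations.

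Now replace each variable $v$ of this system by an ordered block of $k$ random variables. The *value* of a block is its majority. A member of the block of $v$ has as parents all members of the blocks of $pa(v)$, and all earlier members of its own block. This is fewer than $3k$ parents. With probability $1-\delta$, the member equals the right side of the equation of $v$, evaluated at the values of the parent blocks. Its table does not depend on the earlier members of its own block.

Arcs within a block form no loop. Every loop therefore projects to a nontrivial closed walk on the blocks, and has length at least $L2^R$.

Suppose that $P$ satisfies these tables. By the chain rule, given the parent blocks, the $k$ members of a block are independent, and each is wrong with probability $\delta$. By the Chernoff bound, their majority is wrong with probability at most $\lambda^k$. So the block values violate an expected fraction at most $\lambda^k\le\varepsilon_R/L$ of the equations. But in every world they violate a larger fraction. ∎

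Recall that $\ell_\delta(n,d)$ is the largest $g$ for which some inconsistent $(d,\delta)$-bounded network with at most $n$ variables has no loop shorter than $g$.

**Theorem 4** *For each $0<\delta<1/2$ there are constants $c,C>0$ such that, for all sufficiently large $n$ and all $d$ with $C\log\log\log n\le d\le c\log n$,*

$$2^{cd}\log n\ \le\ \ell_\delta(n,d)\ \le\ 2^{Cd}\log n .$$

*Proof.* We may assume $C\ge1$, so that $\log\log n\le2^d$. The upper bound then follows from Theorem 1 when $C$ is large.

For the lower bound, let $k$ be the largest odd integer not exceeding $d/3$. There is a constant $a>0$, depending only on $\delta$, such that $\lambda^k\le2^{-2ad}$ for all large $d$. Put $L=\lfloor2^{ad}\rfloor$, and let $R$ be the largest integer with $2^R\le\frac12\log n$.

Then $R+1\le\log\log n$. For large $C$ we thus have $10(R+1)^4\le2^{ad}$, and Theorem 3 applies. Its network has at most $d\,2^{ad}\sqrt n\,\log\log n$ variables. This is at most $n$ if $c\le1/(4a)$ and $n$ is large. No loop is shorter than $L2^R\ge2^{ad}(\log n)/8$, which is at least $2^{cd}\log n$ if $c\le a/2$ and $n$ is large. ∎

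For fixed large $d$, taking $L=1$ in Theorem 3 gives $\ell_\delta(n,d)\ge2^{2^{\Omega(d)}}$ for all large $n$. Theorem 1 gives $\ell_\delta(n,d)=O(\log n\log\log n)$. We do not know whether $\ell_\delta(n,d)$ stays bounded as $n$ grows with $d$ fixed.

## 6 Query Answering Procedure

A network with loops usually has many induced distributions, so the semantics alone need not determine the answer to a query. For two-valued variables with weak influences, we show that a depth-limited form of backward chaining gives answers close to those of one induced distribution. The same distribution serves for all queries.

The procedure draws a uniform number $U_v\in[0,1]$ the first time it meets $v$, and reuses it afterwards. It computes

$$T^0_v=0,\qquad T^{r+1}_v=\mathbf 1\big[\,U_v<\theta_v(1\mid T^r_{pa(v)})\,\big].$$

For a set $Q$ of query variables, it returns the sample $T^r_Q$. It makes at most $|Q|(1+d+\dots+d^r)$ calls, whatever the size of the network.

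**Theorem 5** *Under the hypotheses of Theorem 2, suppose that every variable has values $0$ and $1$. There is an induced distribution $P$ such that, for every $Q\subseteq V$ and every $r\le g$, the total variation distance between the law of $T^r_Q$ and the marginal of $P$ on $Q$ is at most*

$$|Q|\left(\alpha^r+\frac{2\eta}{1-\alpha}\right).$$

*Proof.* Condition (1) implies $\alpha<1$ and $(\alpha+d\eta)^{g-1}\le\eta$.

In the proof of Theorem 2, we may let a two-valued variable answer the row $p$ with $\mathbf 1[U_v<p(1)]$. This rule has the required marginals and disagreement probabilities. It also freezes each value with probability at least $\delta/2$. By Proposition 2(1), the tables of each restricted network are then satisfied by choosing an $\eta$-tilt at random with suitable weights and running $g-1$ steps.

Do this for the components in topological order, using the same numbers $U_v$ as the procedure and fresh randomness to choose the tilts. By Proposition 1, the resulting world $X$ has an induced distribution $P$.

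Let $\theta'_v$ be the tilted table chosen for $v$, and put $X_v^+=\mathbf 1[U_v<\theta'_v(1\mid X_{pa(v)})]$. By (2), $\Pr(X_v\ne X_v^+)\le\eta$.

For $r\le g-1$, none of $\theta'_v$, $X_{pa(v)}$ and $T^r_{pa(v)}$ depends on $U_v$. This holds because the tilt and the outside parents are determined before $U_v$ is used, and because no loop is shorter than $g$. Writing $e_r=\max_v\Pr(X_v\ne T^r_v)$, we obtain

$$\Pr(X_v^+\ne T_v^{r+1})=E\,\big|\theta'_v(1\mid X_{pa(v)})-\theta_v(1\mid T^r_{pa(v)})\big|\le\eta+\alpha e_r .$$

Hence $e_{r+1}\le2\eta+\alpha e_r$, and $e_r\le\alpha^r+2\eta/(1-\alpha)$ for $r\le g$. A union bound over $Q$ finishes the proof. ∎

For fixed $d$, $\delta$ and $\alpha<1$, and large $g$, condition (1) holds with $\eta=3(2/\delta)^d\,((1+\alpha)/2)^{g-1}$. So both error terms decrease exponentially.

To condition on evidence, we add the evidence variables to $Q$ and discard samples that disagree with it. For $r\ge1$, a sample agrees with $j$ observed values with probability at least $\delta^j$. The error bound is then multiplied by at most $2\delta^{-j}$.

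## 7 Application

Consider a temporal knowledge base in which no antecedent is later than its consequent. Every loop then lies within one time point. The number $n$ in Theorem 1 is at most the number of variables at one time point, so the required loop length does not depend on the horizon.

The hypotheses of Theorems 1 and 2 concern only the individual tables and the graph. If they hold for the networks selected by a class of plans, they certify all of those plans without any probabilistic inference.

As a numerical example, suppose that each patient's infection status is a noisy-OR of the statuses of at most two contacts. Let the leak be $.2$ and let each contact have strength $.1$. We can take $d=2$, $\delta=.2$, $\alpha=.2$ and $\eta=.01$. Since $2(.22)^7<10^{-4}$, condition (1) holds with $g=8$. The knowledge base is consistent for every population in which the directed contact relation has no loop shorter than eight.

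The layout of the graph can also remove the dependence on $n$. For planar directed graphs, Proposition 4 holds with the factor $3$ in place of $C_0\log n\log\log n$ [10]. The proof of Theorem 1 then shows that a planar $(d,\delta)$-bounded network is consistent if no loop is shorter than $12(2/\delta)^{d+1}$.

## 8 Related Work

The closest work reads the tables of a cyclic network as constraints. Wen [20] suggests maximum entropy methods for such networks. Tulupyev and Nikolenko [19] study the family of distributions that a directed cycle describes, and the cost of checking its consistency. Baier, Dubslaff, Hermanns and Käfer [2] call satisfaction of the tables *strong CPT-consistency*, and they show that it can fail. Cozman [5] examines Markov conditions in the presence of cycles. Compatibility of two conditional distributions is treated by Arnold and Press [1], and its complexity for succinct descriptions by Emerson [7]. We know of no earlier bound relating consistency to the length of the loops.

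Other approaches change the meaning of the numbers. Dependency networks [11] and the equilibrium semantics of Poole and Crowley [15] use the tables as transition rules. Their stationary distributions need not have the tables as conditional probabilities. The same is true of cyclic structural models [3], where the tables describe mechanisms. Taskar, Abbeel and Koller [18] avoid the restriction to acyclic graphs by using undirected models. Theorem 1 gives a condition under which an undirected model of each component reproduces the stated probabilities exactly.

Several of our tools come from elsewhere. Proposition 2 combines de Finetti's betting argument with the usual duality for maximum entropy. Butler, Hajiaghayi, Kleinberg and Leighton [4] use sets that meet every cycle to bound the success of players in hat guessing games. We combine that idea with a tilt of the tables to obtain exact probabilities. The majority blocks of Theorem 3 follow von Neumann [13], and the coupling in Theorem 2 follows Dobrushin [6].

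Proposition 5 belongs to the study of guessing numbers begun by Riis [16]; see also Ho, Effros and Jalali [12] for related questions about information flow in networks. Gadouleau and Riis [9] use strong products of cycles to obtain many solutions without short loops, and our identity $x+y'=(I+A)x(I+A)^{\mathsf T}$ is the same product. Their graphs have growing in-degree. Our construction alternates the product with a delay and retains the circuit that computes it. This gives $s$ variables of in-degree at most two, no loop shorter than $\frac12\log s$, and a solution space of dimension $\Omega(s/(\log\log s)^2)$.
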